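# Dropping the Step Size: Consistency and Exact Rates of Incremental SVD for Online PCA and Multiview Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental singular value decomposition (SVD) is a standard tool for learning low-rank representations from data streams. It adds each sample to a rank-$r$ summary and truncates the sum back to rank $r$, so there is no step size to tune. It performs well in experiments but fails on some discrete distributions, and its consistency has been open even for Gaussian data. We prove that it converges almost surely to a global optimum, at every rank. For principal component analysis, a density and finite fourth moments suffice. For partial least squares, we also require a positive density and a full-rank cross-covariance. We then find the exact rate: the $i$-th component converges at rate $t^{-1/2}$ if and only if $\lambda_{r+1}<\lambda_i/2$, and above this threshold its error has order $t^{-(1-\lambda_{r+1}/\lambda_i)}$. Finally, in a $d$-dimensional spiked model of strength $\theta$, the algorithm needs order $d^{1+1/(2\theta)}$ samples.

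## 1 Introduction

Many learning tasks summarize a stream of high-dimensional observations by a few latent factors. Given two views $X\in\mathbb R^m$ and $Y\in\mathbb R^d$, partial least squares (PLS) seeks the leading $r$ singular vectors of $\Sigma=\mathbb E XY^\top$. Principal component analysis (PCA) is the case $Y=X$. Both problems can be written as
$$\min_M\ f(M)=\tfrac12\|\Sigma-M\|^2\quad\text{subject to}\quad \operatorname{rank}M\le r.\tag{1.1}$$

The batch solution stores an $m\times d$ matrix. Oja's rule and related Hebbian algorithms avoid this cost and are well understood (Jain et al., 2016; Chen et al., 2017; Xu and Li, 2026). Their step sizes, however, must be tuned to an unknown eigengap. A popular alternative is the incremental SVD,
$$S_0=0,\qquad S_t=\Pi_r(S_{t-1}+X_tY_t^\top),\qquad M_t=S_t/t,\tag{1.2}$$
where $\Pi_r$ returns a best rank-$r$ approximation (Levy and Lindenbaum, 2000; Brand, 2002). Arora et al. (2012) studied it as a stochastic algorithm for PCA and PLS. Up to centering and mini-batching, it is the incremental PCA of scikit-learn. It ranks among the best methods in empirical comparisons (Ghashami et al., 2014; Cardot and Degras, 2018).

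Its theory is much less developed. Arora et al. (2013) give a two-point distribution on which (1.2) converges to the wrong direction with probability $5/9$. Chahlaoui et al. (2003) bound the error in terms of the discarded singular values, and Baker et al. (2012) study repeated passes over a fixed matrix. The closest statistical result is that of Eftekhari et al. (2020), who bound the reconstruction error of a block version by a multiple of the offline error. These results do not show that $M_t$ approaches a solution of (1.1). To our knowledge, this has remained open even for Gaussian data with full-rank covariance.

We answer the question with the approach that Chen et al. (2017) developed for a rank-one Hebbian PLS algorithm. They combine the two views into one symmetric eigenproblem and follow the iterates by an ordinary differential equation (ODE). Near an equilibrium they rescale the error into an Ornstein–Uhlenbeck (O-U) process, which is unstable at saddle points and stable at the optimum. In (1.2), the effective step sizes are the inverse singular values of $S_t$. As a result, the ODE has singularities, and the rescaled error can be unstable *at the optimum itself*. We obtain three results.

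1. **Consistency.** The iterates avoid rank collapse and all saddle points, and converge almost surely to a solution of (1.1) (Theorem 5.1).
2. **Exact rates.** Each component has its own exponent, with a phase transition at $\lambda_{r+1}/\lambda_i=1/2$ (Theorem 5.2).
3. **High dimensions.** In the spiked model, the sample threshold is $d^{1+1/(2\theta)}$ for every fixed $r$ (Theorem 5.3). The block power method needs only $d$ samples, up to logarithmic factors (Mitliagkas et al., 2013).

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_k$ for the $k$-th singular value, and $A^+$ for the pseudoinverse. The projectors onto the column and row spaces of $M$ are $P_M$ and $Q_M$. The tangent projection and the symmetric dilation are
$$\mathcal T_M(A)=A-(I-P_M)A(I-Q_M),\qquad \bar A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
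The first $t$ samples generate $\mathcal F_t$. Positive constants $c,C$ may change between lines.

## 2 Incremental Nonconvex Optimization

Let $m\ge d>r\ge1$ and $Z_t=X_tY_t^\top$. Except in Section 5.3, the dimensions are fixed and we impose the following condition.

**Assumption 2.1.** The samples are i.i.d., $\mathbb E\|Z_t\|^2<\infty$, and $\Sigma$ has singular values $\lambda_1\ge\dots\ge\lambda_d>0$. Moreover, one of the following holds:

- **(PCA)** $Y=X$, and $X$ has a density;
- **(PLS)** $(X,Y)$ has an everywhere positive density.

Let $\mathcal M_k$ be the manifold of rank-$k$ matrices, restricted to positive semidefinite ones in the PCA case. The discarded matrix $R_t=S_{t-1}+Z_t-S_t$ satisfies
$$M_t-M_{t-1}=\frac{Z_t-M_{t-1}-R_t}{t},\qquad \|R_t\|\le\|Z_t\|,\qquad R_tM_t^\top=0,\quad M_t^\top R_t=0.\tag{2.1}$$
The inequality holds because $S_{t-1}$ is a candidate in the truncation.

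The map $\Pi_r$ is smooth where $\sigma_r>\sigma_{r+1}$, and its derivative at $M\in\mathcal M_r$ is $\mathcal T_M$. Put $h(M)=\mathcal T_M(\Sigma-M)$. On compact subsets of $\mathcal M_r$, when $(1+\|Z_t\|)/t$ is small, one step is
$$M\mapsto M+\frac{h(M)+\mathcal T_M(Z_t-\Sigma)}{t}+O\!\left(\frac{(1+\|Z_t\|)^2}{t^2}\right),\tag{2.2}$$
with the remainder bounded in $C^1$ as a function of $M$. Thus (1.2) is a stochastic gradient method on $\mathcal M_r$, as long as it stays away from matrices of lower rank.

## 3 Optimization Landscape

**Definition 3.1.** A matrix $M$ of rank at most $r$ is *stationary* if $h(M)=0$. We write $\mathcal S_j$ for the stationary points of rank $j$.

The following description is essentially classical (Helmke and Shayman, 1995).

**Proposition 3.2.**

1. The stationary points are the sums $\sum_{i\in I}\lambda_iu_iv_i^\top$, $|I|\le r$, taken from an SVD of $\Sigma$. They form finitely many compact manifolds, and $f$ is constant on each.
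2. At a point of $\mathcal S_r$, the derivative of $h$ along $\mathcal M_r$ is symmetric. It has eigenvalue $-1\pm\lambda_j/\lambda_i$ on $u_jv_i^\top\pm u_iv_j^\top$, for $i\in I$ and $j\in\{1,\dots,d\}\setminus I$. Its other eigenvalues are $-1$. For PCA only the plus sign occurs.
3. Near a component of $\mathcal S_r$ on which $f=f_*$, we have $|f-f_*|\le C\|h\|^2$ on $\mathcal M_r$.

Appendix A contains the proof. The algorithm must therefore avoid two kinds of points: those of rank below $r$, where (2.2) breaks down, and the nonoptimal points of $\mathcal S_r$, which have an unstable direction.

## 4 Global Convergence by ODE

In the time $s=\log t$, the limiting equation is
$$\frac{dM}{ds}=h(M).\tag{4.1}$$
This is a dynamical low-rank flow in the sense of Koch and Lubich (2007). For $M=\sigma uv^\top$, it gives $\sigma\dot u=\Sigma v-(u^\top\Sigma v)u$ and the analogous equation for $v$. After a time change, this is the ODE of Chen et al. (2017).

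The field $h$ is discontinuous where the rank drops. The orthogonality in (2.1) nevertheless lets us apply the ODE method (Benaïm, 1999) there.

**Theorem 4.1.** Almost surely, $M_t$ is bounded, $f(M_t)$ converges, and all limit points of $M_t$ lie in a single set $\mathcal S_j$.

For PCA, eigenvalue interlacing prevents a loss of rank. For PLS, singular values can decrease, and we use a drift argument instead.

**Proposition 4.2.** Almost surely, $j=r$ in Theorem 4.1.

**Theorem 4.3.** There is $\kappa>0$ such that, almost surely, $\|M_t-M_\infty\|=O(t^{-\kappa})$ for some $M_\infty\in\mathcal S_r$.

These results are proved in Appendix B. To identify the limit and the exponent, we must account for the noise.

## 5 Global Dynamics by Rescaling

### 5.1 Avoiding Unstable Equilibria

**Theorem 5.1.** Under Assumption 2.1, $M_t$ converges almost surely to a best rank-$r$ approximation of $\Sigma$.

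The proof is in Appendix C.1. No eigengap is needed. Avoidance of unstable points is a classical theme (Pemantle, 1990), but repeated singular values produce whole manifolds of them here. We therefore fix the future samples and show that the trapped states form a null set. The same argument gives the lower bound in the next theorem.

### 5.2 Convergence to the Stable Equilibrium

Suppose $\lambda_r>\lambda_{r+1}$, and fix $i\le r$ such that $\lambda_i$ is simple. The vector $p=(u_i,v_i)/\sqrt2$ is an eigenvector of $\bar\Sigma$. Complete it to an orthonormal eigenbasis by vectors $p_j$ with eigenvalues $\nu_j\in\{0,\pm\lambda_1,\dots,\pm\lambda_d\}$.

Let $(\hat u,\hat v)$ be the $i$-th singular pair of $M_t$, with its sign aligned to $p$. Define the error $e_t$ by $e_t^{(j)}=\langle p_j,(\hat u,\hat v)/\sqrt2\rangle$. Put
$$\alpha_j=\begin{cases}1,&|\nu_j|\ge\lambda_r,\\ 1-\nu_j/\lambda_i,&|\nu_j|<\lambda_r,\end{cases}\qquad \zeta_t^{(j)}=\frac{p_j^\top\bar Z_tp}{\lambda_i-\nu_j},\qquad \Gamma=\operatorname{Cov}(\zeta_t).$$
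The matrix $\Gamma$ is the asymptotic covariance of the batch SVD. Formally, $z=\sqrt t\,e_t$ follows the O-U equation
$$dz^{(j)}=-(\alpha_j-\tfrac12)z^{(j)}ds+\alpha_j\,dB^{(j)},$$
where $B$ is a Brownian motion with covariance $\Gamma$. Its stability is decided by
$$\alpha=\min_j\alpha_j=1-\lambda_{r+1}/\lambda_i.$$
The next theorem proves what this heuristic suggests.

**Theorem 5.2.** Under Assumption 2.1 and the conditions above:

- **[a]** If $\lambda_{r+1}<\lambda_i/2$, then $\sqrt t\,e_t\Rightarrow N(0,V)$, where $V_{jk}=\dfrac{\alpha_j\alpha_k}{\alpha_j+\alpha_k-1}\Gamma_{jk}$.
- **[b]** If $\lambda_{r+1}=\lambda_i/2$, then $\sqrt{t/\log t}\,e_t\Rightarrow N(0,V)$, where $V_{jk}=\Gamma_{jk}/4$ if $\alpha_j=\alpha_k=1/2$, and $V_{jk}=0$ otherwise.
- **[c]** If $\lambda_{r+1}>\lambda_i/2$, then $t^\alpha e_t$ converges almost surely to a random vector $\Xi$, and $\mathbb P(\Xi=0)=0$.

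In [a] and [b], $V\ne0$.

The proof is in Appendix C.2. Trichotomies at exponent $1/2$ are familiar from urn models and stochastic approximation (Janson, 2004; Zhang, 2016). Oja's rule similarly slows down when its step size is too small (Balsubramani et al., 2013).

Here the data dictate the exponent. For example, if $\lambda_{r+1}/\lambda_i=0.9$, then squared error $\epsilon$ takes order $\epsilon^{-5}$ samples. Slow components do not slow the faster ones, so keeping extra components helps. With simple singular values, the top $k$ components all have the parametric rate exactly when $\lambda_{r+1}<\lambda_k/2$.

### 5.3 Escape and Traverse in High Dimensions

Now let $Y=X\sim N(0,I+\theta vv^\top)$ with $\|v\|=1$. Fix $\theta>0$ and $r$, and let $d\to\infty$. Write $q_t=\|P_{S_t}v\|^2$.

**Theorem 5.3.** Let $T=d^{1+1/(2\theta)}$, and let $t=t(d)\le d^A$ for a fixed $A$.

1. If $t/T\to0$, then $q_t\to0$ in probability.
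2. If $t/T\to\infty$, then the leading unit eigenvector $\hat v$ of $S_t$ satisfies $\langle\hat v,v\rangle^2\to1$ in probability.

The proof, in Appendix C.3, follows the first two phases of Chen et al. (2017). Noise lifts $q_t$ above its fluctuation scale within $O_P(d)$ steps. The overlap then grows almost deterministically, like $d^{-1}(t/d)^{2\theta}$. This growth is only polynomial because the effective step size decays like $1/t$.

### 5.4 Extension to Mini-Batches

Theorems 5.1 and 5.2 also hold when $Z_t$ averages a fixed number of independent outer products. In Lemma C.1, add these products one at a time; once rank $d$ is reached, each addition is a translation. The remaining arguments are unchanged. In particular, no fixed batch size improves the exponent $\alpha$.

## 6 Discussions

Incremental SVD is consistent under Assumption 2.1, but the lack of a step size has a cost that is polynomial in the accuracy or the dimension. Our results leave three questions open.

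1. For PLS we assume full rank and a positive density. We have not proved Proposition 4.2 without these conditions.
2. Theorems 5.1 and 5.2 are asymptotic. Finite-sample bounds must quantify the density assumption, since smooth laws can approximate the counterexample of Arora et al. (2013).
3. Theorem 5.3 keeps $r$ fixed. The threshold when $r$ grows with $d$ remains to be determined.

## A Detailed Proofs for Section 3

### A.1 Proof of Proposition 3.2

The equation $h(M)=0$ says that $(\Sigma-M)M^\top=0$ and $M^\top(\Sigma-M)=0$. This holds exactly when SVDs of $M$ and $\Sigma-M$ combine into an SVD of $\Sigma$. Equivalently, $M=\Sigma Q$ for an orthogonal projector $Q$ of rank at most $r$ commuting with $\Sigma^\top\Sigma$. Such projectors form finitely many products of Grassmannians, and $f=\frac12\sum_{j\notin I}\lambda_j^2$ is constant on each.

Differentiating $P_M$ and $Q_M$ at $M\in\mathcal S_r$ in a tangent direction $H$ gives
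$$Dh(M)H=-H+(M^+)^\top H^\top(\Sigma-M)+(\Sigma-M)H^\top(M^+)^\top.$$
Part 2 follows by substitution.

The kernel of $Dh(M)$ is spanned by the matrices $u_jv_i^\top+u_iv_j^\top$ from part 2 with $\lambda_i=\lambda_j$. This is exactly the tangent space of $\mathcal S_r$. Hence, nearby, $\|h\|\ge c\operatorname{dist}(\cdot,\mathcal S_r)$. Since $h=-\operatorname{grad}f$, we also have $|f-f_*|\le C\operatorname{dist}(\cdot,\mathcal S_r)^2$. ∎

## B Detailed Proofs for Section 4

### B.1 Proof of Theorem 4.1

We have $\|M_t\|\le t^{-1}\sum_{k\le t}\|Z_k\|$, which is almost surely bounded. Apply the strong law to $Z_t$ and $\|Z_t\|$ in (2.1). By Arzelà–Ascoli, whenever $s_n\to\infty$, the paths $s\mapsto M_{\lfloor\exp(s_n+s)\rfloor}$ have a locally uniformly convergent subsequence. Its limit $M(s)$ is Lipschitz and has rank at most $r$.

Set $R=\Sigma-M-\dot M$. Over a shifted time interval $[a,b]$, the sums $\sum R_t/t$ converge to $\int_a^bR$. Since $R_tM(a)^\top=R_t(M(a)-M_t)^\top$, we get
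$$\Big\|\Big(\int_a^bR\Big)M(a)^\top\Big\|\le C(b-a)^2.$$
Thus $RM^\top=0$ almost everywhere, and likewise $M^\top R=0$.

Each set $\{s:\operatorname{rank}M(s)=k\}$ has only countably many isolated points. At its other points of differentiability, $\dot M$ is a limit of secants of the rank-$k$ manifold, so $\dot M=\mathcal T_M(\dot M)$. Applying $\mathcal T_M$ to $\Sigma-M=\dot M+R$ therefore gives, almost everywhere,
$$\dot M=h(M),\qquad \frac d{ds}f(M)=-\|h(M)\|^2.$$

Suppose $f(M_t)$ does not converge. Then it crosses upward, infinitely often, an interval $[f_1,f_2]$ that contains no stationary value. By equicontinuity, these crossings take logarithmic time at least some $\epsilon>0$. Shifting to their endpoints gives a limit path with $f(M(0))=f_2$ and $f(M(s))\le f_2$ on $[-\epsilon,0]$. Monotonicity forces this piece of the path to be constant and stationary, a contradiction.

So $f(M_t)$ converges, and every limit path is constant and stationary. The set of limit points is connected because $M_t-M_{t-1}\to0$. Distinct sets $\mathcal S_j$ are at distance at least $\lambda_d$, which completes the proof. ∎

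### B.2 Proof of Proposition 4.2

**The PCA case.** Almost surely, $S_t$ has rank $r$ for $t\ge r$. Write $S_t=U_tK_tU_t^\top$ with $U_t^\top U_t=I_r$. By Cauchy interlacing, the ordered eigenvalues of $K_t$ dominate those of $K_{t-1}+U_{t-1}^\top Z_tU_{t-1}$. We can therefore choose the adapted bases $U_t$ so that
$$K_t\succeq K_{t-1}+U_{t-1}^\top Z_tU_{t-1}.\tag{B.1}$$
The last term has conditional mean at least $\lambda_dI$. The martingale strong law gives $\liminf\sigma_r(M_t)\ge\lambda_d$.

**The PLS case.** Fix $j<r$ and put $N_t=S_t-\Pi_jS_t$, with $\Pi_0=0$. We choose a small $\delta$ and a large $L$ below. The constants $C$ do not depend on them.

Let $P,Q$ be the column and row projectors of $\Pi_jS_{t-1}$, and write $\tilde A=(I-P)A(I-Q)$. Call step $t$ *regular* if $\operatorname{dist}(M_{t-1},\mathcal S_j)\le\delta$ and $\|Z_t\|\le\delta t$. The map $A\mapsto A-\Pi_jA$ is homogeneous and smooth near $\mathcal S_j$, with derivative $I-\mathcal T_M$ at a rank-$j$ matrix $M$. Hence at regular steps
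$$N_t+R_t=N_{t-1}+\tilde Z_t+O(\delta\|Z_t\|),\qquad N_t=\Pi_{r-j}(N_t+R_t).\tag{B.2}$$

*A potential with positive drift.* Let $\chi$ apply the function $g(x)=x^3/(L^2+x^2)$ to singular values, so that $\overline{\chi(N)}=g(\bar N)$. The resolvent representation $g(x)=x-L^2\operatorname{Re}(x-\mathrm iL)^{-1}$ gives
$$\|\chi(N)-N\|\le CL,\qquad\|D\chi\|\le C,\qquad\|D^2\chi\|\le C/L.$$
Also $\chi(N_t+R_t)=\chi(N_t)+\chi(R_t)$, and $\|\chi(R_t)\|\le\|Z_t\|^2/L$. Set $\psi_t=\langle\Sigma,\chi(N_t)\rangle$, so that $|\psi_t|\le C_0\|N_t\|_2$. At regular steps,
$$\psi_t-\psi_{t-1}\ge\xi_t:=\langle\Sigma,D\chi(N_{t-1})\tilde Z_t\rangle-C\delta\|Z_t\|-C\|Z_t\|^2/L.$$

The divided differences of $g$ satisfy
$$\frac{g(x)-g(y)}{x-y}=1-\frac{L^2(L^2-xy)}{(L^2+x^2)(L^2+y^2)}\ge1-\frac L{\sqrt{L^2+x^2}}.$$
They are nonnegative, and at least $1/2$ when $x\ge2L$.

Suppose $\|N_{t-1}\|_2\ge2L$ and $\operatorname{dist}(M_{t-1},\mathcal S_j)\le\delta$. Let $v$ be a top right singular vector of $N_{t-1}$. The map $\chi$ preserves the subspace $\{A:\tilde A=A\}$, which contains $N_{t-1}$. In an eigenbasis, the derivative of a matrix function multiplies entries by divided differences (the Daleckii–Krein formula). Keeping only the row of the top eigenvector of $\bar N_{t-1}$ gives
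$$\langle\Sigma,D\chi(N_{t-1})\tilde\Sigma\rangle=\langle\tilde\Sigma,D\chi(N_{t-1})\tilde\Sigma\rangle\ge\tfrac18\|\tilde\Sigma v\|^2\ge\tfrac18(\lambda_d-C\delta)^2.$$
The last step uses $\|\Sigma v\|\ge\lambda_d$ and $\|P\Sigma(I-Q)\|\le C\delta$. Fix $\delta$ and $L$ so that $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge2c_0>0$ in this situation.

The centered variable $\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ is the sum of a martingale difference of bounded conditional variance and a centered, integrable i.i.d. term. It obeys the strong law. Together with the Hájek–Rényi inequality, this gives a constant $K$ with the following property. For every large $\tau$, with probability at least $1/2$ given $\mathcal F_\tau$, all $t>\tau$ satisfy
$$\|Z_t\|\le\delta t,\qquad\sum_{\tau<k\le t}\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big)\ge-K-c_0(t-\tau).$$
On this event, if $\psi_\tau\ge K+2C_0L$, induction gives
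$$\psi_t\ge2C_0L+c_0(t-\tau)\tag{B.3}$$
for as long as the iterates remain within $\delta$ of $\mathcal S_j$.

*Starting the growth.* Suppose instead that $\|N_{t-1}\|_2<2L$, with $M_{t-1}$ within $\delta$ of $\mathcal S_j$. Let $(u,v)$ be a top singular pair of $\tilde\Sigma$, and let $K'$ be a large constant. Positivity of the density and compactness of the unit spheres show that $\|Z_t-K'uv^\top\|\le1$ with conditional probability at least some $\pi>0$.

For large $t$, (B.2) then gives $N_t=K'uv^\top+O(L+\delta K')$. Therefore $\psi_t\ge K'(\lambda_d-C\delta)-CL$. This exceeds $K+2C_0L$ for large $K'$, provided $\delta$ was chosen small enough.

*Conclusion.* Let $E_n$ be the event that $N_t/t\to0$ and $\operatorname{dist}(M_t,\mathcal S_j)\le\delta$ for all $t\ge n$. On $E_n$, almost surely $\|N_t\|_2<2L$ infinitely often, since otherwise $\psi_t$ grows linearly. At each sufficiently late such time, the preceding step and (B.3) give $\mathbb P(E_n\mid\mathcal F_t)\le1-\pi/2$. Lévy's zero-one law implies $\mathbb P(E_n)=0$. Convergence to $\mathcal S_j$ implies some $E_n$, so it has probability zero. ∎

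### B.3 Proof of Theorem 4.3

Let $\Phi_n$ be the random map that performs steps $2^n<t\le2^{n+1}$ from a given value of $M_{2^n}$. Let $\varphi$ be the time-$\log2$ map of (4.1).

**Lemma B.1.** On a fixed neighborhood of $\mathcal S_r$ in $\mathcal M_r$, almost surely
$$\|\Phi_n-\varphi\|_{C^1}=O(2^{-\beta n})\quad\text{for every }\beta\in(0,1/2).$$
The intermediate iterates follow the flow with the same accuracy.

*Proof.* With indices restricted to the $n$-th block, put
$$\delta_n=\max_k\Big\|\sum_{t\le k}\frac{Z_t-\Sigma}t\Big\|+\sum_t\frac{(1+\|Z_t\|)^2}{t^2}.$$
Doob's inequality gives $\mathbb E\delta_n=O(2^{-n/2})$, so $\delta_n=O(2^{-\beta n})$ by Borel–Cantelli. The block sums of $(1+\|Z_t\|)/t$ are bounded by the strong law.

Work in finitely many charts covering $\mathcal S_r$. The noise in (2.2) is $(Z_t-\Sigma)/t$ multiplied by a smooth function of the state. Until the iterates leave the chart, this coefficient has bounded total variation over the block. Summation by parts bounds the accumulated noise by $C\delta_n$, uniformly in the starting point. Gronwall's inequality gives the $C^0$ estimate and rules out an exit from the chart. Differentiating (2.2) gives a recursion of the same form for the state together with a tangent vector. The same argument then gives the $C^1$ estimate. ∎

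Write $x_n=M_{2^n}$ and $f_\infty=\lim f(M_t)$. Near $\mathcal S_r$ we have $f(\varphi(x))\le f(x)-c\|h(x)\|^2$. For a large enough $C'$, Lemma B.1 shows that $a_n=f(x_n)-f_\infty+C'2^{-\beta n}$ eventually satisfies
$$a_{n+1}\le a_n-c\big(\|h(x_n)\|^2+2^{-\beta n}\big).$$
Thus $a_n$ decreases to zero, and Proposition 3.2(3) gives $a_{n+1}\le(1-c')a_n$. The constants can be taken deterministic by applying the lemma with a larger $\beta$. Hence $\|h(x_n)\|$ decays geometrically. Within block $n$, the iterates stay within $C(\|h(x_n)\|+2^{-\beta n})$ of $x_n$. Summing over blocks proves the theorem. ∎

## C Detailed Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Lemma C.1.** For $t\ge r$, the law of $S_t$ is absolutely continuous on $\mathcal M_r$.

*Proof.* Submersions preserve absolute continuity. For $k<d$, the map $(S,x,y)\mapsto S+xy^\top$ from $\mathcal M_k\times\mathbb R^m\times\mathbb R^d$ is a submersion into $\mathcal M_{k+1}$ wherever the rank increases, which is almost everywhere. Indeed, writing $S=AB^\top$, the standard submersion $([A,x],[B,y])\mapsto[A,x][B,y]^\top$ factors through it. For PCA, use $[A,x][A,x]^\top$.

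On $\mathcal M_k$ with $k>r$, we have $\sigma_r>\sigma_{r+1}$ almost everywhere. At such a point $S+R$, with $S=\Pi_r(S+R)$, the map $\Pi_r$ has the local section $S'\mapsto S'+(I-P_{S'})R(I-Q_{S'})$. It is therefore a submersion too. The lemma follows by induction on $t$. ∎

The next lemma is the usual cone argument from the Hadamard–Perron theorem.

**Lemma C.2.** Let $\Lambda$ be symmetric positive definite. Let $E\neq\{0\}$ be the span of its eigenvectors with eigenvalue above $1$, and let $a$ be the least such eigenvalue. Suppose each map $G_k-\Lambda$ is $(a-1)/4$-Lipschitz on a ball. If two orbits of $(G_k)_{k\ge n}$ remain in that ball, their initial difference satisfies $\|\Delta_E\|\le\|\Delta_{E^\perp}\|$.

*Proof.* Otherwise the next difference satisfies
$$\|\Delta'_E\|\ge(1+0.6(a-1))\|\Delta_E\|,\qquad\|\Delta'_{E^\perp}\|\le(1+0.4(a-1))\|\Delta_E\|.$$
The strict inequality $\|\Delta_E\|>\|\Delta_{E^\perp}\|$ then persists, and the difference grows without bound. ∎

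Let $M_*\in\mathcal S_r$ be nonoptimal, and use orthogonal projection onto its tangent space as a chart. By Proposition 3.2, $\Lambda=D\varphi(M_*)$ has an eigenvalue above $1$. Choose a ball $\mathcal B$ around $M_*$ on which $\varphi-\Lambda$ is $(a-1)/8$-Lipschitz.

Let $\mathcal G_n$ be the event that $\Phi_k-\varphi$ is $(a-1)/8$-Lipschitz on $\mathcal B$ for all $k\ge n$. It depends only on the samples after time $2^n$. By Lemma B.1, some $\mathcal G_n$ occurs almost surely.

Fix future samples for which $\mathcal G_n$ holds. By Lemma C.2, the states whose orbits stay in $\mathcal B$ meet each translate of $E$ at most once, so they form a null set. The state $x_n$ is independent of those samples and is absolutely continuous by Lemma C.1. Fubini's theorem gives
$$\mathbb P(\mathcal G_n,\ x_k\in\mathcal B\text{ for all }k\ge n)=0.$$
Finitely many such balls cover the nonoptimal part of $\mathcal S_r$. The limit in Theorem 4.3 is therefore optimal almost surely. ∎

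### C.2 Proof of Theorem 5.2

**A closed equation for the error.** Let $M_*=\Pi_r\Sigma$. For $M$ near $M_*$, let $w(M)$ be the unit eigenvector of $\bar M$ near $p$, with eigenvalue $\mu(M)$. Put $e(M)=(I-pp^\top)w(M)$.

Eigenvector perturbation gives $Dw(M)H=(\mu I-\bar M)^+\bar Hw$. We also have
$$\overline{\mathcal T_M(Z)}\,w=\bar Zw,\qquad(\mu I-\bar M)^+w=0,\qquad(\bar\Sigma-\lambda_iI)w=(\bar\Sigma-\lambda_iI)e.$$
Substituting in (2.2) shows that, for all large $t$,
$$e_t=e_{t-1}+\frac{-\mathcal A(M_{t-1})e_{t-1}+\mathcal D(M_{t-1})(Z_t-\Sigma)}t+O\!\left(\frac{(1+\|Z_t\|)^2}{t^2}\right),\tag{C.1}$$
where the smooth coefficients are
$$\mathcal A(M)=(I-pp^\top)(\mu I-\bar M)^+(\lambda_iI-\bar\Sigma),\qquad\mathcal D(M)H=(I-pp^\top)(\mu I-\bar M)^+\bar Hw.$$
In the basis $(p_j)$, we have $\mathcal A(M_*)=\operatorname{diag}(\alpha_j)$ and $\mathcal D(M_*)(Z_t-\Sigma)=\zeta_t$. The errors of the other components enter only through these coefficients.

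Along the flow, $\dot e=-\mathcal A(M)e$. Lemma B.1 therefore gives
$$e(\Phi_n(M))=F(M)e(M)+b_n(M),\qquad\|b_n\|_{C^1}=O(2^{-\beta n}),\tag{C.2}$$
where $F$ is smooth and $F(M_*)=\operatorname{diag}(2^{-\alpha_j})$. By Theorem 4.3, $F(x_n)-F(M_*)=O(2^{-\kappa n})$. Iterating (C.2), and following the flow within blocks, yields
$$e_t=O(t^{-\min(\alpha,\beta)})\quad\text{for }\beta<1/2,\ \beta\ne\alpha.\tag{C.3}$$

**Parts [a] and [b].** Choose $\beta<1/2$ with $\beta+\kappa>1/2$. By (C.1) and (C.3),
$$t^{\alpha_j}e_t^{(j)}-(t-1)^{\alpha_j}e_{t-1}^{(j)}=t^{\alpha_j-1}\big(\alpha_j\zeta_t^{(j)}+\rho_t^{(j)}\big),$$
where
$$\rho_t=O(t^{-\kappa-\beta})+O\big((1+\|Z_t\|)^2/t\big)+\big(\mathcal D(M_{t-1})-\mathcal D(M_*)\big)(Z_t-\Sigma).$$
The series $\sum t^{-1/2}\rho_t$ converges almost surely. Its first two parts converge absolutely, and its third is a martingale with finite predictable variation. By Kronecker's lemma,
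$$e_t^{(j)}=\alpha_jt^{-\alpha_j}\sum_{k\le t}k^{\alpha_j-1}\zeta_k^{(j)}+o(t^{-1/2})$$
if $\alpha_j>1/2$. If $\alpha_j=1/2$, the same formula holds with remainder $O(t^{-1/2})$.

The Lindeberg theorem for weighted i.i.d. sums gives both limits. For $p_j=(u_{r+1},v_{r+1})/\sqrt2$, the variable $\zeta^{(j)}$ is a nonconstant polynomial of a vector with a density. Thus $V\ne0$.

**Part [c].** Call a coordinate *slow* if $\alpha_j=\alpha$, and *fast* otherwise. Choose $\beta\in(\alpha,1/2)$. Then choose $\gamma>\alpha$ smaller than $\beta$, than $\alpha+\kappa$, and than every fast $\alpha_j$. By (C.2) and (C.3),
$$e(x_{n+1})=F(M_*)e(x_n)+O(2^{-n\min(\beta,\alpha+\kappa)}).$$
Solving coordinatewise gives $e(x_n)=2^{-\alpha n}\Xi+o(2^{-\gamma n})$, with $\Xi$ supported on the slow coordinates. Following the flow within blocks gives $t^\alpha e_t\to\Xi$.

If $\Xi=0$, then $y_n=2^{\gamma n}e(x_n)\to0$. The pairs $(x_n,y_n)$ form an orbit of
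$$G_n(M,y)=\big(\Phi_n(M),\ 2^\gamma F(M)y+2^{\gamma(n+1)}b_n(M)\big).$$
Since $\gamma<\beta$, these maps converge in $C^1$ to $(\varphi(M),2^\gamma F(M)y)$. The derivative of this limit at $(M_*,0)$ is block diagonal, and it expands exactly the slow $y$-coordinates.

Fix the future samples as in Appendix C.1. By Lemma C.2, any two states $M,M'$ at time $2^n$ whose extended orbits stay in a fixed small ball satisfy
$$\|(e(M)-e(M'))_{\rm slow}\|\le\|(e(M)-e(M'))_{\rm fast}\|+2^{-\gamma n}\|M-M'\|.\tag{C.4}$$
For the tangent direction $H=u_{r+1}v_i^\top+u_iv_{r+1}^\top$, the vector
$$De(M_*)H=(u_{r+1},v_{r+1})/(\sqrt2\lambda_i)$$
is slow and nonzero. If the ball is small and $n$ is large, (C.4) thus fails for distinct points on any chart line parallel to $H$. The states in question form a null set. Lemma C.1, Fubini's theorem and a union over $n$ give $\mathbb P(\Xi=0)=0$. ∎

### C.3 Proof of Theorem 5.3

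Constants here depend only on $\theta$, $r$ and $A$.

**The initial overlap.** The algorithm commutes with rotations, so we may draw $v$ uniformly from the sphere. Its posterior density is proportional to $\exp(v^\top Bv/2)$, where $B=\frac\theta{1+\theta}\sum_{k\le t}X_kX_k^\top$. Let $t\le t_0=\lfloor c_0d\rfloor$, with $c_0$ small. The standard norm bound for Gaussian matrices gives $\|B\|_2\le(1-c)d$ with probability tending to one.

In an eigenbasis of $B$, the posterior second-moment matrix of $v$ is diagonal. Integration by parts against the spherical gradient of $v_k^2/2$ gives
$$\mathbb E\big[v_k^2(d-B_{kk}+v^\top Bv)\mid\text{data}\big]=1.$$
Hence $\mathbb E[q_t\mid\text{data}]\le r/(cd)$ on that event, and $q_t=O_P(1/d)$. From now on, fix $v$ and consider $t_0<t\le d^A$.

**One step.** Use the bases of (B.1), and abbreviate
$$U=U_{t-1},\quad z=U^\top v,\quad q=q_{t-1}=\|z\|^2,\quad a=U^\top X_t,\quad b=\|X_t-Ua\|,\quad y=\langle v,X_t-Ua\rangle.$$
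Given the past, $(a,y)$ is centered Gaussian, with
$$\mathbb Eaa^\top=I+\theta zz^\top,\qquad\mathbb E\,ya=\theta(1-q)z,\qquad\mathbb Ey^2\ge1-q.$$
Call the sample *typical* if $\|a\|,|y|\le\log d$ and $|b^2-d|\le\sqrt d\log d$. This fails with conditional probability at most $e^{-c\log^2d}$.

With probability tending to one, the following hold throughout the time range:

- all samples are typical;
- $\|K_r-dI\|\le d^{2/3}$ and $\operatorname{tr}K_{t_0}\le Cd$;
- $W_t=\sum_{r<k\le t}a_ka_k^\top$ is within $t^{2/3}$ of its compensator, by Azuma's inequality after truncation.

Stop all processes at the first failure, discarding the increment from an atypical sample. This changes the conditional moments below by less than any power of $1/d$. By (B.1),
$$K_t\succeq K_r+W_t\succeq(d+t-Ct^{2/3})I.$$

In the basis $(U,(X_t-Ua)/b)$, the matrix being truncated is
$$\begin{pmatrix}K_{t-1}+aa^\top&ba\\ba^\top&b^2\end{pmatrix}.$$
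Let $\omega\le b^2$ be its least eigenvalue, and put $H=(K_{t-1}+aa^\top-\omega I)^{-1}$, so that $\|H\|_2\le C/t$. The discarded eigenvector is proportional to $(-bHa,1)$, and $\omega=b^2(1-a^\top Ha)$. Consequently,
$$\operatorname{tr}K_t-\operatorname{tr}K_{t-1}=\|a\|^2+b^2a^\top Ha,$$
$$\Delta q:=q_t-q=\frac{2y\,z^\top Ha+y^2\|Ha\|^2-b^2(z^\top Ha)^2}{1+b^2\|Ha\|^2}.\tag{C.5}$$

The trace identity and summation by parts show that the positive semidefinite matrix $K_t-K_r-W_t$ has trace at most $Cd\log(2t/t_0)$. Put
$$G=(K_{t-1}-dI)^{-1},\qquad\epsilon_t=(d/t)^{1/3},\qquad q_t^{\rm av}=t^{-1}\sum_{k<t}q_k.$$
Our two bounds on $K_t$ give
$$\max\{c,\,1-\theta q_t^{\rm av}-C\epsilon_t\}\,I\preceq tG\preceq(1+C\epsilon_t)I.\tag{C.6}$$
The resolvent identity gives $\|H-G\|_2\le C(\|a\|^2+|b^2-d|)/t^2$, and $b^2-d$ has conditional $L^2$ norm $O(\sqrt d)$. Taking conditional expectations in (C.5) yields
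$$\mathbb E\Delta q=2\theta(1-q)z^\top Gz+\mathbb E\,y^2\|Ga\|^2+O\!\left(\frac{\sqrt{qd}+qd+d^{-1/2}}{t^2}\right),\qquad\mathbb E(\Delta q)^2\le\frac{C(q+t^{-2})}{t^2}.\tag{C.7}$$
By the Gaussian fourth-moment formula, $c(1-q)\le t^2\,\mathbb E\,y^2\|Ga\|^2\le C$.

**The lower bound on the sample size.** By (C.6) and (C.7),
$$\mathbb E[q_t\mid\mathcal F_{t-1}]\le\big(1+(2\theta+C\epsilon_t)/t\big)q_{t-1}+C/t^2.$$
Let $\pi_t$ be the product of these multipliers after time $t_0$. Since $\sum_{t>t_0}\epsilon_t/t\le C$, we have $\pi_t\asymp(t/d)^{2\theta}$. The process $q_t/\pi_t+C/t$ is a nonnegative supermartingale that starts at $O_P(1/d)$. Its maximal inequality gives
$$\sup_{t_0\le t\le d^A}q_t\,(T/t)^{2\theta}=O_P(1).\tag{C.8}$$
Together with the initial bound, this proves part 1.

**Phase I: escape.** Fix a large $L$, and let $\tau$ be the first $t\ge Ld$ with $tq_t\ge L$. Between $Ld$ and $\tau$ we have $q\le1/d$ and $qd/t^2\le q/(Lt)$. By the arithmetic-geometric mean inequality, the two positive terms in (C.7) absorb its error, so $\mathbb E\Delta q\ge c/t^2$.

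Thus $tq_t$ has drift at least $c/t$. By (C.5), its increments are at most $1$ for large $d$. Optional stopping gives
$$\mathbb P(\tau>L'Ld)\le C(L+1)/\log L'+o(1)$$
for every fixed $L'\ge2$. Hence $\tau=O_P(d)$.

**Phase II: traverse.** After $\tau$, while $q\ge q_\tau/2$, (C.5) gives $\Delta q/q=o(1)$. By (C.7), the increment of $\log q$ has conditional variance at most $C/(qt^2)$ and conditional mean
$$\gamma_t+O\big((d+1/q)/t^2\big),\qquad\gamma_t=2\theta(1-q)z^\top Gz/q\ge0.$$
Both the errors and the variances sum to $O(1/L)$, because $\tau\ge Ld$ and $q\ge L/(2\tau)$. Put $\eta=L^{-1/3}$. By Doob's inequality, with probability at least $1-C\eta-o(1)$,
$$\Big|\log q_t-\log q_\tau-\sum_{\tau<k\le t}\gamma_k\Big|\le\eta\quad\text{for all }\tau\le t\le d^A.\tag{C.9}$$
Here the bound itself prevents $q_t$ from falling below $q_\tau/2$, so that restriction can be dropped.

By (C.6),
$$k\gamma_k\ge2\theta(1-q_{k-1}-\theta q_k^{\rm av}-C\epsilon_k),\qquad k\gamma_k\ge c(1-q_{k-1}).$$
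By (C.8), $\sum_{t_0<k\le T}(q_{k-1}+q_k^{\rm av}+\epsilon_k)/k=O_P(1)$. On the event (C.9), it follows that
$$\log q_{\lfloor T\rfloor}\ge-\log\tau+2\theta\log(T/\tau)-O_P(1)\ge-O_P(1).$$

Now let $t/T\to\infty$. If $\log q_t\le-3\eta$, then (C.9) gives $\log q_k\le-\eta$ throughout $[T,t]$. Therefore $\sum_{T<k\le t}\gamma_k\ge c\eta\log(t/T)\to\infty$, which contradicts (C.9) with probability tending to one. Letting $L\to\infty$ proves $q_t\to1$ in probability.

**The leading eigenvector.** Applying this conclusion at times $\lfloor st\rfloor$, $0<s\le1$, gives $q_t^{\rm av}\to1$ in probability. Hence
$$\operatorname{tr}M_t\ge\operatorname{tr}W_t/t\ge r+\theta-o_P(1).$$
Every discarded matrix is positive semidefinite, so $M_t$ is dominated by the sample covariance. Since $t/d\to\infty$, this gives $M_t\preceq\Sigma+o_P(1)I$. All eigenvalues of $M_t$ after the first are therefore at most $1+o_P(1)$. As $M_t$ has rank $r$, the first is at least $1+\theta-o_P(1)$. Finally,
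$$1+\theta\langle\hat v,v\rangle^2=\hat v^\top\Sigma\hat v\ge\hat v^\top M_t\hat v-o_P(1)\ge1+\theta-o_P(1).\qquad∎$$
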